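# THE PRIOR DISTRIBUTION AND THE COMPLEXITY OF SEARCH FOR ONE OF MANY OBJECTS

Claude

*Autonomous unpublished manuscript*

A random number of objects are hidden multinomially in $m$ boxes, which are searched without error until an object is found. The prior distribution of the number of objects is fixed, is computable in polynomial time and has an exponential tail. Let $G$ be its generating function. If $G''/G'$ is monotone, the least expected cost has a fully polynomial approximation scheme whenever the box probabilities lie within a fixed ratio of one another. If $G''/G'$ is not monotone, there is no such scheme unless FPT = W[1], even for boxes with nearly equal probabilities and costs. If $G''/G'$ falls, rises and falls again through one level, the problem is strongly NP-hard. The second case includes one or three objects with equal probabilities, and the third includes two or six.

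**1. Introduction and summary.** Suppose $N\ge1$ objects are placed independently in $m$ boxes, each object falling in box $j$ with probability $\pi_j>0$. The number $N$ has prior distribution $\mathbf p=(p_1,p_2,\dots)$ and generating function $G(t)=\sum p_nt^n$. A search of box $j$ costs $c_j>0$, and searching stops when an object is found. This is the model of Smith and Kimeldorf (1975), who also allow objects to be overlooked. We assume that none is overlooked. Our negative results therefore apply to their more general model as well.

The expected cost, or *risk*, of searching in the order $s_1,\dots,s_m$ is

$$\sum_{j=1}^m c_{s_j}\,G(\pi_{s_j}+\cdots+\pi_{s_m}).\tag{1.1}$$

Represent box $j$ by an interval of length $\pi_j$, and lay these intervals in $[0,1]$ from right to left in the order of search. In this *layout*, a box with right end $t$ contributes its cost times $G(t)$ to the risk.

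Smith and Kimeldorf proved that if $\mathbf p$ is positive-Poisson with parameter $\lambda>0$, it is optimal to search in decreasing order of

$$g_\lambda(j)=(1-e^{-\lambda\pi_j})/c_j.\tag{1.2}$$

For $N\equiv1$ the corresponding test function is $\pi_j/c_j$. They also proved that no other prior has a separable rule when $m\ge3$. Assaf and Zamir (1987) showed that the most inviting strategy is optimal for a random number of objects if search is continuous in time.

Minimizing (1.1) is also the problem of scheduling one machine with the common cost function $G$. Megow and Verschae (2018) approximate its minimum within $1+\varepsilon$ in polynomial time for each fixed $\varepsilon$. Höhn and Jacobs (2015) prove strong NP-hardness when a piecewise linear cost function is part of the input. Yuan (1992) and Harks (2026) prove NP-hardness in the ordinary sense for tardiness costs and for the cost $-1/t$, respectively. Bansal, Dürr, Thang and Vásquez (2017) obtain precedence rules for power costs. These results do not decide, for a given non-Poisson prior, whether high accuracy is attainable at polynomial expense. That is the question studied here.

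All priors in this paper are assumed *regular*: $G(z)<\infty$ for some $z>1$, and $p_n$ can be computed to $b$ binary places in time polynomial in $n+b$. The prior is fixed, while $m$ and the rational vectors $\boldsymbol\pi,\mathbf c$ form the input. A *fully polynomial scheme* finds an order whose risk is at most $1+\varepsilon$ times the minimum, in time polynomial in the input length and $1/\varepsilon$. A problem is *$\Lambda$-balanced* if $\max\pi_j\le\Lambda\min\pi_j$.

Deciding whether a graph on $n$ vertices has a clique of size $k$ is NP-complete (Karp (1972)) and W[1]-complete (Downey and Fellows (1995)). The standard hypothesis FPT $\ne$ W[1] says that this cannot be done in time $F(k)n^{O(1)}$ for any computable $F$.

The answer to our question depends on

$$\theta(t)=G''(t)/G'(t),\qquad 0<t\le1.$$

If a continuous search first finds an object when probability $t$ remains unsearched, then $t\theta(t)$ is the expected number of other objects. The function $\theta$ is constant exactly for the priors of Smith and Kimeldorf.

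Fix any $\Lambda>1$. Sections 2 and 3 show that, if FPT $\ne$ W[1], *the $\Lambda$-balanced problems have a fully polynomial scheme if and only if $\theta$ is monotone.* In particular, a prior with nonmonotone $\theta$ has no such scheme for unrestricted problems. Section 4 proves strong NP-hardness when $\theta$ falls, rises and falls again through one level. This happens for the single convex polynomial $G(t)=(t^2+t^6)/2$.

**2. Distributions having a fully polynomial scheme.** We first show that, for monotone $\theta$, an optimal layout nearly obeys (1.2) with a parameter that depends on position. The exchanges in the proof are of the kind used by Bansal et al. (2017).

Assume that $\theta$ is monotone and not constant, and that the problem is $\Lambda$-balanced. Put $\Delta=\max\pi_j$. In this section $C$ denotes various positive constants depending only on $\mathbf p$ and $\Lambda$.

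If $n_0$ is the least $n$ with $p_n>0$, then $G'(t)$ lies between constant multiples of $t^{n_0-1}$, and $t\theta(t)$ and $tG'(t)/G(t)$ are bounded. The function $w(t)=tG'(t)\theta'(t)$ is analytic on $[0,1]$. Hence $|w|$ lies between constant multiples of the modulus of a nonzero polynomial, of degree $\kappa-1$ say. Given $[U,V]\subset[0,1]$, let $W$ be the maximum of $|w|$ over the points of $[0,1]$ within distance $V-U$ of $[U,V]$. Equivalence of norms on polynomials of bounded degree gives

$$\int_{\text{middle third of }[U,V]}|w|\ \ge\ (V-U)W/C,\qquad W\ge(V-U)^{\kappa-1}/C.\tag{2.1}$$

For an interval $I=[l,r]$, write

$$\mu(I)=\frac{G'(r)-G'(l)}{G(r)-G(l)}.$$

This is the mean of $\theta$ on $I$ with respect to $dG$.

LEMMA 1. *There is a constant $K=K(\mathbf p,\Lambda)$ such that the following hold in every optimal layout, whenever $\pi_i>\pi_j$.*

(a) *If $i$ is to the left of $j$, and $\lambda\ge\theta$ everywhere from the left end of $i$ to the right end of $j$, then $g_\lambda(i)\le g_\lambda(j)$.*

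(b) *Suppose $j$ is to the left of $i$, and the interval $[U,V]$ between them satisfies $U\ge K\Delta$ and $V-U\ge K\Delta$. If $0<\lambda\le\min_{[U,V]}\theta+m^{-\kappa}$, then $g_\lambda(j)<g_\lambda(i)$.*

PROOF. Put $a=\pi_i$, $b=\pi_j$, $d=a-b$, and scale the costs so that $c_j=1$. The inequality $g_\lambda(i)\le g_\lambda(j)$ says that $c_i\ge E$, where

$$E=\frac{1-e^{-\lambda a}}{1-e^{-\lambda b}},\qquad \log E=\int_b^a\varphi(\lambda,y)\,dy,\qquad\varphi(\lambda,y)=\frac{\lambda}{e^{\lambda y}-1}.$$

The derivative $\partial\varphi/\partial\lambda$ lies in $[-\frac12,0)$, and is at most $-\frac13$ when $\lambda y\le1$. Since $\theta=(\log G')'$, comparison with exponentials gives $\xi,\xi'\in[s,s+y]$ such that

$$\frac{G'(s)}{G(s+y)-G(s)}=\varphi(\theta(\xi),y),\qquad\frac{G'(s+y)}{G(s+y)-G(s)}=\varphi(\theta(\xi'),y)+\theta(\xi').\tag{2.2}$$

In particular $P(T)=[G(T)-G(T-a)]/[G(T)-G(T-b)]$ satisfies

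$$\log P(T)=\int_b^a\varphi(\theta(\xi_y),y)\,dy,\qquad\xi_y\in[T-a,T].\tag{2.3}$$

Below, $h$ runs from left to right over the boxes between $i$ and $j$, and $u_h$ is the right end of box $h$.

(a) Let $i$ begin at $s$ and $j$ end at $T$. Neither exchanging $i$ and $j$ nor moving $j$ to the position just right of $i$ reduces the risk. Thus

$$c_i[G(T)-G(s+a)]\ge G(T)-G(s+b)+\sum c_h[G(u_h)-G(u_h-d)],$$

$$\sum c_h[G(u_h+b)-G(u_h)]\ge G(T)-G(s+a+b).$$

By (2.3), $P(u_h+b)\ge E$, so the first sum is at least $E-1$ times the second. Using also $P(s+a+b)\ge E$, we find that the right side of the first inequality is at least $E[G(T)-G(s+a)]$. Hence $c_i\ge E$.

(b) Suppose $c_i\ge E$, and put $T=V+a$. For $u\in[U,V]$, let $o(u)$ be the oscillation of $\theta$ on $[u-\Delta,u+\Delta]\cap[0,1]$. If $K$ is large, then on that interval $\theta\Delta\le1$ and $G'$ varies by a factor of at most 2. Together with (2.1) and $\Delta\ge1/m$, this gives

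$$[o(u)+m^{-\kappa}]\,G'(u)\le C\Delta W/U.\tag{2.4}$$

Here and below $C$ does not depend on $K$. Put

$$B=\frac{\Delta W(V-U)}{U},\qquad\nu_h=c_h[G(u_h)-G(u_h-b)],\qquad\rho(u)=\frac{G(u+d)-G(u)}{G(u)-G(u-b)}.$$

Exchanging $i$ and $j$, and moving $j$ just past box $h$, give respectively

$$E[G(T)-G(U+d)]\le G(T)-G(U)+\sum\nu_h\rho(u_h),\tag{2.5}$$

$$\sum_{h'\le h}\nu_{h'}\le G(u_h)-G(U).\tag{2.6}$$

We claim that

$$\sum\nu_h\rho(u_h)\le\int_U^V\rho\,dG+CdB.\tag{2.7}$$

Since $\rho'/\rho=\mu([u,u+d])-\mu([u-b,u])$, the function $\rho$ is monotone in the same direction as $\theta$. If they decrease, (2.7) follows from (2.6) by summation by parts, without the error term.

If they increase, then $p_1>0$, so $\theta$ is smooth and $G'$ is positive on all of $[0,1]$. For two adjacent boxes ending together at $t$, interchange shows that $c/[G(t)-G(t-\pi)]$ is at least as large for the left box as for the right. Therefore $\log(c/\pi)+\pi\theta(u)/2$, where $u$ is the right end of the box, increases by at most $C\Delta^2$ from one box to the next. There are at most $\Lambda/\Delta$ boxes, so $c_h/\pi_h\le(1+C\Delta)/b$. Consequently

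$$\nu_h\le(1+C\Delta)[G(u_h)-G(u_h-\pi_h)].$$

Apply this bound to $\sum\nu_h[\rho(u_h)-\rho(U)]$, and apply (2.6) to $\rho(U)\sum\nu_h$. We obtain (2.7) with error $C\Delta[\rho(V)-\rho(U)]$. This is at most $CdB$, by (2.4) and $\rho'\le C(d/\Delta)o(u)$.

Now put $M(u)=[1+\rho(u)]G'(u)/G'(u+d)$. Then (2.5) and (2.7) give

$$[E-P(T)][G(T)-G(T-b)]+\int_U^V[E-M(u)]G'(u+d)\,du\le CdB.\tag{2.8}$$

By (2.2), for suitable $\xi'_y\in[u-b,u+d]$,

$$\log M(u)=\int_b^a[\varphi(\theta(\xi'_y),y)+\theta(\xi'_y)-\theta(u-b+y)]\,dy.$$

With $\lambda_0=\min_{[U,V]}\theta$, it follows that

$$\log\frac E{M(u)}\ge d\Big[\frac{\theta(u)-\lambda_0}3-2o(u)-m^{-\kappa}\Big],\qquad\log\frac E{P(T)}\ge-d[o(V)+m^{-\kappa}].$$

Both $M(u)$ and $P(T)$ lie between positive constants, and $E-x\ge x\log(E/x)$ for $x>0$. Thus (2.8) and (2.4) imply

$$\int_U^V(\theta-\lambda_0)\,dG\le CB.$$

Integration by parts turns the left side into $\int|\theta'(u)|[G(u)-G(U)]\,du$ or $\int|\theta'(u)|[G(V)-G(u)]\,du$. On the middle third of $[U,V]$, either bracket is at least $(V-U)G'(u)/C$. By (2.1), the left side is therefore at least $W(V-U)^2/(CV)$. Hence $U(V-U)/V\le C\Delta$. But $U(V-U)/V\ge K\Delta/2$, a contradiction for large $K$. ∎

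The algorithm splits a layout at a box of extreme length, as in Lawler's (1977) algorithm for total tardiness.

THEOREM 1. *If $\mathbf p$ is regular and $\theta$ is monotone, then for every fixed $\Lambda$ the $\Lambda$-balanced problems have a fully polynomial scheme.*

PROOF. If $\theta$ is constant, use the rule of Smith and Kimeldorf. Approximating its test function amounts to a small relative change in the costs.

Otherwise, round the $\pi_j$ to multiples of $1/q$ with sum 1, where $q=\lceil Cm/\varepsilon\rceil$ and $\varepsilon<1$. Since $tG'/G$ is bounded, every risk changes by a relative amount of at most $\varepsilon/10$. The new problem is $2\Lambda$-balanced. Fix an optimal layout for it in which identical boxes appear in order of their labels.

Rank the boxes by decreasing length if $\theta$ decreases, and by increasing length if $\theta$ increases. Given a box $i$ and its position, we predict on which side of $i$ each box of later rank lies. Boxes of equal length appear from left to right in order of decreasing cost, so for these the prediction is exact.

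For the others, let $t$ be the end of $i$ at which $\theta$ is larger. Choose $\lambda\in[\theta(t),\theta(t)+m^{-\kappa}]$ so that $e^{-\lambda/q}$ is a rational of polynomial length. Values of $g_\lambda$ can then be compared exactly. Predict that the box with smaller $g_\lambda$ is on the left, and in a tie that the longer box is on the left.

Let $K'$ be a large constant, and call the $K'$ leftmost boxes *initial*. If $i$ is not initial, Lemma 1 shows that its predictions are correct, except possibly for the initial boxes and the $K'$ nearest boxes on each side of $i$.

Consider the sets defined by a lower bound on rank and by the predictions of at most two positioned boxes. Let $\mathcal F$ consist of the empty set and all sets that differ from one of these in at most $5K'$ elements. The family $\mathcal F$ can be listed in polynomial time.

Remove the initial boxes from the optimal layout one at a time. Split the remaining block at its box of earliest rank, and split the resulting blocks in the same way. Each block consists of the noninitial boxes that lie between its bounding boxes and have later rank than these. Thus every set encountered belongs to $\mathcal F$.

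Now use dynamic programming on pairs consisting of a set in $\mathcal F$ and a left end in $\{0,1/q,\dots,1\}$. Minimize over all divisions of the set into a left member of $\mathcal F$, one box, and a right member of $\mathcal F$. Every solution is a layout, and an optimal layout is among the solutions. Evaluating $G$ with relative error $\varepsilon/10$ completes the proof. ∎

**3. The converse.** The converse follows from three lemmas. The first shows that nearly identical boxes can imitate a quadratic function of binary variables. The second uses this function to encode the clique problem, provided the plane curve $(G,G')$ carries a suitable chain of chords. The third finds such chains near every turning point of $\theta$. Harks (2026) also embeds a quadratic ordering problem in a Taylor coefficient, though with a different quadratic problem and exponentially large numbers.

Write $G_j=G(j/m)$, and similarly for derivatives. Put

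$$\Gamma_j=G'_0+2mG_j-2\sum_{i=0}^{j-1}G'_i,\qquad P_j=(G_j,\Gamma_j).$$

Extend $\Gamma$ to $[0,1]$ so that $\Gamma-G'$ is linear between the points $j/m$. By Taylor's formula, $\Gamma-G'$ and its slope are $O(1/m)$.

Consider disjoint *pairs* $e=\{l_e<r_e\}\subset\{1,\dots,m\}$, whose elements we call *sites*. Let $\Sigma_e$ be the segment from $P_{l_e}$ to $P_{r_e}$, and $\mu_e$ its slope. The pairs are *$C$-separated* if there are affine functions $f_e$ on the plane, with coefficients bounded by $m^C$, such that

$$f_{e'}(P_j)\ge f_e(P_j)+m^{-C}\quad(j\in e,\ e'\ne e),\qquad\operatorname{dist}(P_j,\Sigma_e)\ge m^{-C}\quad(j\notin e).\tag{3.1}$$

Given *amplitudes* $A_e\ge0$ and variables $\xi_e=\pm\frac12$, define

$$D_j=\sum_{e:\ l_e\le j<r_e}A_e\xi_e,\qquad Q(\xi)=\sum_e\sum_{j\in e}(G''_j-\mu_eG'_j)(D_j^2-D_{j-1}^2).\tag{3.2}$$

LEMMA 2. *Fix $C$. Given $C$-separated pairs, their functions $f_e$, and numbers $A_e,h_e$ bounded by $m^C$, one can construct in time polynomial in $m$ a problem with $m$ boxes, and numbers $r_0$ and $\sigma\ge m^{-C'}$, such that the minimum risk $r^*$ satisfies*

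$$\Big|\frac{r^*-r_0}\sigma-\min_\xi\Big[Q(\xi)+\sum h_e\xi_e\Big]\Big|\le\frac{C'(1+\sum A_e)^2}m.$$

*All $m\pi_j$ and $c_j$ are within $1/m$ of 1, and they are rationals with a common denominator at most $m^{C'}$. The constant $C'$ depends only on $C$ and $\mathbf p$.*

PROOF. The numbers $\kappa_1,\kappa_2,\kappa_3,\nu,\epsilon$ below are fixed negative powers of $m$, each sufficiently small in terms of the earlier ones. Note that $G_{j+1}-G_j\ge G(1/m)\ge p_{n_0}m^{-n_0}$. Consider the concave function

$$\Phi(X)=\min_e[f_e(X)-\kappa_1\operatorname{dist}(X,\Sigma_e)]-\kappa_2|X|^2.$$

To each position $j$ that is not a site, assign an affine function supporting $\Phi$ from above at $P_j$. To each pair $e$, assign $f_e$ minus $\kappa_2$ times the affine function of the first coordinate that agrees with $|X|^2$ at both ends of $\Sigma_e$. By (3.1) and strong concavity, each assigned function equals $\Phi$ at its own point or points, and exceeds $\Phi$ by at least $\kappa_3$ at every other $P_j$.

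With a function $x_0+x_1G+x_2\Gamma$ associate $(a,b)=(2x_2,\ x_1+2mx_2)$. By the definition of $\Gamma$, its value at $P_j$ differs by a constant from

$$bG_j+a\sum_{i=j}^mG'_i.\tag{3.3}$$

Create one box with parameters $(a,b)$ for each position that is not a site. For each pair create two boxes, with parameters

$$(a,b)\pm\tfrac12\nu A_e\,(1,\ m-\mu_e/2).$$

The added vector changes (3.3) by a constant plus a small multiple of $\Gamma_j-\mu_eG_j$, which has the same value at both sites of $e$. Subtract a common number from all the $a$'s to make their sum zero. This changes the total of (3.3) equally in all layouts. Finally, give each box $\pi=1/m+\epsilon a$ and $c=1+\epsilon b$.

Let $(a_j,b_j)$ belong to the $j$th box from the left in a layout, and put $\bar a_j=a_1+\cdots+a_j$. The risk is

$$\sum G_j+\epsilon\sum(b_jG_j+\bar a_jG'_j)+\epsilon^2\sum(b_j\bar a_jG'_j+\tfrac12\bar a_j^2G''_j)+O(\epsilon^3m^{O(1)}).$$

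The coefficient of $\epsilon$ is the total of (3.3). It is minimized exactly when every box occupies its own position or one of its own sites, and otherwise it exceeds the minimum by at least $\kappa_3/2$. Only the former layouts can be optimal. Describe them by putting $\xi_e=\frac12$ when the box with the plus sign is at $l_e$, and $\xi_e=-\frac12$ otherwise.

In these layouts, $\bar a_j$ is a constant plus $\nu D_j$. The coefficient of $\epsilon^2$ is a known affine function of $\xi$ plus

$$\nu^2\Big[\sum_e\sum_{j\in e}(m-\mu_e/2)G'_j(D_j-D_{j-1})D_j+\tfrac12\sum_jG''_jD_j^2\Big].\tag{3.4}$$

At a site of $e$, we have $(D_j-D_{j-1})D_j=\frac12(D_j^2-D_{j-1}^2)+A_e^2/8$. Since $D_0=D_m=0$,

$$\sum_jG''_jD_j^2=-\sum_j(D_j^2-D_{j-1}^2)\sum_{i=0}^{j-1}G''_i.$$

By the trapezoidal rule, the inner sum is $mG'_j-\frac12G''_j+\text{constant}+O(1/m)$. Thus, apart from a known constant, (3.4) equals $\frac14\nu^2[Q(\xi)+O((\sum A_e)^2/m)]$.

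Adding $\pm\epsilon^2h'_e$ to the costs of the two boxes of $e$ adds $2h'_e(G_{l_e}-G_{r_e})\xi_e$ to the coefficient of $\epsilon^2$. Choose $h'_e$ so that the whole linear term becomes $\frac14\nu^2\sum h_e\xi_e$, and take $\sigma=\epsilon^2\nu^2/4$.

The risk is Lipschitz in the data with a polynomial constant, so the data may be rounded to a polynomially bounded denominator, keeping $\sum\pi_j=1$. The margin $\kappa_3$ also allows the minimum defining $\Phi$ to be located only approximately. The construction therefore takes polynomial time. ∎

We next describe the geometry required. For $I=[l,r]$ and an end $t$ of $I$, put

$$\omega(I,t)=G''(t)-\mu(I)G'(t),\qquad J(I)=\omega(I,l)-\omega(I,r).$$

The quantity $J(I)$ tends to zero as $I$ shrinks to a point of $(0,1)$. By differentiation, its rate of change as the end $t$ moves outward is

$$-G'(t)\,[\theta'(t)+(\theta(t)-\mu(I))^2].\tag{3.5}$$

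Let $\mathcal L$ be the span of $1,G,G'$. A *chain* of odd length $L$ and *margin* $\gamma$ consists of points $t_0,\dots,t_L\in[\gamma,1-\gamma]$ and functions $\ell_i,\chi_i\in\mathcal L$, $1\le i\le L$, with coefficients bounded by $1/\gamma$. Consecutive points are distinct, and any two points are equal or at least $\gamma$ apart. Writing $I_i$ for the interval with ends $t_{i-1},t_i$, we require the following.

(C1) The function $\chi_i$ vanishes at the ends of $I_i$, and $|\chi_i(t)|\ge\gamma\operatorname{dist}(t,\partial I_i)$ on $I_i$.

(C2) For $i<L$, both $\ell_i-\ell_{i+1}$ and $\chi_i-\chi_{i+1}$ vanish together with their derivatives at $t_i$, and $|\mu(I_i)-\mu(I_{i+1})|\ge\gamma$.

(C3) Let $t$ be an end of $I_i$. If it is not an end of $I_j$, then $\ell_j(t)\ge\ell_i(t)+\gamma$. If it is, then $\ell_j(t)=\ell_i(t)$, and $|\ell'_j(t)-\ell'_i(t)|\ge\gamma$ unless $|i-j|\le1$.

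(C4) The distinct intervals of odd index have no common ends, and form one nested family or two mutually disjoint nested families. In each family $J\ge\gamma$ on the innermost interval, and $J$ increases by at least $\gamma$ from each interval to the next larger one. Each of these intervals has a designated end at which (3.5) is at least $\gamma$.

LEMMA 3. *Suppose we are given a graph on $n$ vertices, an integer $k\ge2$, and a chain of length $L=8k-7$ and margin $\gamma$. In time polynomial in $H=nk/\gamma$, one can construct a rational $r$ and a problem with $m\ge H$ boxes, with data as in Lemma 2, such that $r^*\le r$ if the graph has a $k$-clique and $r^*\ge r+m^{-C}$ otherwise. The constant $C$ and the degree of the polynomial depend only on $\mathbf p$.*

PROOF. In this proof $O(\cdot)$ may hide a fixed power of $H$. Choose $\eta,\zeta,\delta,1/m$, in this order, of the size of fixed negative powers of $H$, each sufficiently small in terms of the earlier ones.

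*The constraints.* We use the grid form of the clique problem, following Marx (2007). Number the vertices $0,\dots,n-1$ and put $V=n(n+1)$. For $1\le i,j\le k$, let $S_{ij}$ consist of the integers in $[0,V)$ whose residues modulo $n$ and $n+1$ are equal if $i=j$, and are adjacent vertices if $i\ne j$. By the Chinese remainder theorem, there is a $k$-clique exactly when there are $z_{ij}\in S_{ij}$ with

$$z_{ij}\equiv z_{i,j+1}\pmod n,\qquad z_{ij}\equiv z_{i+1,j}\pmod{n+1}.\tag{3.6}$$

Draw a node of *modulus* 0 at $(i-j,\,i+j)$ for each cell $(i,j)$. For each congruence, draw a node of modulus $n$ or $n+1$ midway between its two cells, and join it to them by two arcs directed upward. For an arc $c$, let $S_c$ be the set $S_{ij}$ of the cell it meets. Number the horizontal layers of nodes $1,3,\dots,L$, and the layers of arcs between them $2,4,\dots,L-1$. Arcs do not cross.

Give each node $a$ three groups of $2V$ pairs, with amplitudes $1,n_a,1$, where $n_a$ is its modulus. Give each arc one group of $2V$ pairs, with amplitude $\delta$. The sum of the $\xi_e$ in a group ranges over the integers in $[-V,V]$. Denote these sums by $X_{a1},X_{a2},X_{a3}$ and $X_c$, and put

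$$Z_a=X_{a1}+n_aX_{a2}+X_{a3}.$$

Order the groups of each layer from left to right, those of one node in the order 1, 2, 3. Merge these orders so that each arc lies between groups 2 and 3 of its tail, and between groups 1 and 2 of its head. Since arcs do not cross, this can be done by inserting one layer at a time. Number the pairs $e=1,2,\dots$ in the resulting order.

*The sites.* A pair $e$ of layer $i$ will have one site near each end of $I_i$. Put $f_e^0=\ell_i+\eta e\chi_i$. At each point $t$ of the chain, list the pairs whose intervals end at $t$, in decreasing order of $(f_e^0)'(t)$. Conditions (C1)–(C3) have three consequences.

1. The slopes in a list differ by at least $\eta\gamma$.
2. At $t_i$, the pairs of layers $i$ and $i+1$ form a consecutive part of the list, in numerical order or its reverse.
3. Two pairs with the same interval $I_i$ occur in opposite orders at its two ends. Indeed, their functions differ by a nonzero multiple of $\chi_i$, whose slopes at the two ends have opposite signs.

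Assign sites to each list from left to right, using consecutive points $j/m$ starting next to $t$. There is one exception: at a designated end in (C4), skip $\lceil\zeta m\rceil$ points after the last site of each node. All sites of a list then lie within $O(\zeta)$ of $t$.

We verify (3.1). On the range of sites at $t$, define a continuous piecewise linear function $y$. Its initial value is the common value $\ell_i(t)$ in (C3). Between consecutive sites belonging to $e$ and $e'$, its slope is the mean of $(f_e^0)'(t)$ and $(f_{e'}^0)'(t)$. Obtain $f_e$ from $f_e^0$ by replacing $G'$ with $\Gamma$, and then adding a combination of 1 and $G$ so that $f_e=y$ at both sites of $e$. The added coefficients are $O(\zeta)$.

On each of the two ranges containing a site of $e$, the slope of $f_e-y$ is at least $\eta\gamma/3$ to the right of that site, and at most $-\eta\gamma/3$ to its left. On all other ranges $f_e-y\ge\gamma/2$, by (C3). This proves the first part of (3.1).

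Similarly, modify $\chi_i$ to a combination of $1,G,\Gamma$ vanishing at the sites of $e$. Its values and slopes change by $O(\zeta)$. By (C1), it has modulus at least $\gamma/(3m)$ at the grid points strictly between these sites. At grid points outside them, the first coordinate separates $P_j$ from $\Sigma_e$. This proves the second part of (3.1).

*The quadratic form.* Write $D=R+Y$, where $R$ comes from the nodes and $Y=O(\delta)$ from the arcs. Let $\omega_j$ be the coefficient of site $j$ in (3.2). Then $Q=Q_0+Q_1+O(\delta^2)$, where

$$Q_0=\sum_{\text{node sites}}\omega_j(R_j^2-R_{j-1}^2),$$

$$Q_1=2\sum_{\text{node sites}}\omega_jY_j(R_j-R_{j-1})+2\sum_{\text{arc sites}}\omega_jR_j(Y_j-Y_{j-1}).$$

The sites of a node $a$ occupy two ranges of length $O(1/m)$, and the ranges of different nodes are disjoint. Let $I^a$ be the interval between the two sites of one of its pairs. By (C4) and consequence 3, the $I^a$ form one or two nested families.

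Let $T_a$ be the sum of $Z_b$ over the nodes with $I^b\supseteq I^a$. Let $J_a^-$ be the value of $J$ on the next smaller interval of the family, or zero if there is none. Then

$$Q_0=\sum_aJ(I^a)[T_a^2-(T_a-Z_a)^2]+O(1/m)=\sum_a[J(I^a)-J_a^-]\,T_a^2+O(1/m).$$

Every coefficient in the last sum is at least $\gamma\zeta/2$, by (C4) and the skipped points. The $T_a$ are integers and $Q_1=O(\delta)$. Hence

$$Q\ge\gamma\zeta/3\quad\text{unless all }Z_a=0.\tag{3.7}$$

Suppose all $Z_a=0$. Then $Q_0=O(1/m)$, and $R$ vanishes outside the ranges of the nodes. Replace each $\omega_j$ in $Q_1$ by the corresponding $\omega(I_i,t)$, with total error $O(\zeta\delta)$. On each range, summation by parts gives

$$\sum Y_j(R_j-R_{j-1})=-\sum R_j(Y_j-Y_{j-1}).$$

At the sites of an arc $c$ from $a$ to $b$, the value of $R$ is $\pm X_{a3}$ at the tail and $\pm X_{b1}$ at the head. Therefore

$$Q=2\delta\sum_{c:a\to b}X_c(\pm w_cX_{a3}\pm w'_cX_{b1})+O(\zeta\delta).$$

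The signs are known and depend only on the layer. Each of $w_c,w'_c$ has the form $|\mu(I_i)-\mu(I_{i+1})|G'(t_i)$, and so is at least $\gamma'=\gamma G'(\gamma)$. The number $1/\gamma'$ is bounded by a fixed power of $H$.

Choose a sign $s$ for each layer, and in that layer put $u_a=sX_{a1}$ and $v_a=-sX_{a3}$, or $z_c=sX_c$. Choosing the signs successively, we can arrange that

$$Q=-2\delta\sum_{c:a\to b}z_c(w_cv_a+w'_cu_b)+O(\zeta\delta).$$

The equation $Z_a=0$ becomes $v_a-u_a=sn_aX_{a2}$.

*The linear terms.* Any convex function of a group sum is, up to a known constant, the minimum of a linear function $\sum h_e\xi_e$ subject to that sum. It suffices to take its successive differences as the $h_e$. Use this to supply, for every arc $c:a\to b$, the terms

$$\delta w_cv_a^2,\qquad\delta w'_cu_b^2,\qquad\delta[(w_c+w'_c)z_c^2+\gamma'\mathbf 1(z_c\notin S_c)].$$

The last is convex on the integers because $w_c,w'_c\ge\gamma'$. All linear terms are $O(\delta)$, so (3.7) forces $Z_a=0$ at a minimum. Up to a known constant and an error $O(\zeta\delta)$, the minimum of $Q+\sum h_e\xi_e$ is therefore

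$$\delta\min\sum_{c:a\to b}\big[w_c(z_c-v_a)^2+w'_c(z_c-u_b)^2+\gamma'\mathbf 1(z_c\notin S_c)\big],$$

subject to $v_a-u_a=sn_aX_{a2}$. This is zero if (3.6) is solvable, and at least $\gamma'\delta$ otherwise. Both $O(\zeta\delta)$ and the error in Lemma 2 are negligible compared with $\gamma'\delta$. That lemma now gives the required problem and threshold. ∎

LEMMA 4. *If $\theta$ is not monotone, then for every odd $L$ a chain of length $L$, with some positive margin, can be computed.*

PROOF. Let $\theta'$ change sign at $t^*\in(0,1)$. Use the coordinate $x=G(t)-G(t^*)$, and put

$$\psi(x)=\pm[G'(t)-G'(t^*)-\theta(t^*)x].$$

Then $\mathcal L$ is spanned by $1,x,\psi$, and $\psi'(x)=\pm[\theta(t)-\theta(t^*)]$. Choose the sign so that $\psi''(x)$ has the sign of $x$ near 0.

Choose $x_L,x_{L-1},\dots,x_0$ in this order, alternately on the two sides of 0, each sufficiently close to 0 in terms of those already chosen. Put the points of odd index on the side where $\theta$ decreases. Let $t_i$ correspond to $x_i$.

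The secant of $\psi$ from 0 to $x_i$ has slope strictly between 0 and $\psi'(x_i)$. Hence the secant from $x_{i-1}$ to $x_i$ has slope strictly between $\psi'(x_{i-1})$ and $\psi'(x_i)$, and $\psi'$ takes this value only once between these points. Thus $\psi$ minus the secant has simple zeros at the ends and no zero between them. Take $\chi_i$ to be a multiple of this function, scaled successively so that derivatives agree at the common ends. The preceding secant has slope as near 0 as we please, so consecutive slopes differ.

Put $\ell_1=0$ and $\ell_{i+1}=\ell_i+2^iF_i$, where

$$F_i(x)=\operatorname{sgn}(x_i)\,[\psi(x)-\psi(x_i)-\psi'(x_i)(x-x_i)].$$

Conditions (C1) and (C2) now hold for some margin. For $i>j$ we have $F_i(x_j)>0$, because $F_i(0)>0$. Hence $\ell_i(x_j)>\ell_{j+1}(x_j)$ for $i>j+1$. For $i<j$, the number $F_i(x_j)$ is as near as we please to $(-1)^{j-i}|\psi(x_j)|$. Since

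$$\sum_{h=i}^{j-1}(-1)^{j-h}2^h<0,$$

we get $\ell_j(x_j)<\ell_i(x_j)$. This proves (C3).

By analyticity, $[\theta(t)-\theta(t^*)]^2=o(|\theta'(t)|)$ as $t\to t^*$. So if an interval has ends $t^*$ and $t$, with $t$ nearby on the decreasing side, then (3.5) is positive at $t$. By integration, $J$ is positive too. Both facts persist for $I_i$, $i$ odd, while $J(I_{i-2})$ is as small as we please. This proves (C4).

All requirements not satisfied identically by these formulas are strict inequalities between computable continuous functions of $t_0,\dots,t_L$. Suitable rational points and a margin can therefore be found by enumeration. ∎

THEOREM 2. *Suppose $\mathbf p$ is regular, $\theta$ is not monotone, and $\Lambda>1$. Unless* FPT = W[1], *the $\Lambda$-balanced problems have no fully polynomial scheme. This remains true if also $\max c_j\le\Lambda\min c_j$.*

PROOF. Lemmas 3 and 4 convert a clique problem into a search problem in time $F(k)n^{O(1)}$, with $F$ computable. Adding isolated vertices if necessary, we may assume that $m$ is large enough for both ratios to be at most $\Lambda$. Every risk is at most $2m$. An approximation with $\varepsilon=m^{-C-2}$ therefore decides whether there is a $k$-clique. ∎

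Under the hypothesis FPT $\ne$ W[1], Theorems 1 and 2 determine exactly which regular priors have a fully polynomial scheme for balanced problems.

**4. Strong NP-hardness.** The chains of Lemma 4 converge rapidly to a turning point, so their margins are very small. With a further turn of $\theta$, a chain can instead run repeatedly around one quadrilateral. The condition is that there exist $0<s_1<s_2<s_3<s_4\le1$ with

$$\min\{\theta(s_1),\theta(s_3)\}>\max\{\theta(s_2),\theta(s_4)\}.\tag{4.1}$$

LEMMA 5. *If* (4.1) *holds, then for every odd $L\ge9$ a chain of length $L$ and margin $1/(CL)$ can be computed in time polynomial in $L$, where $C$ depends only on $\mathbf p$.*

PROOF. Choose a noncritical value $\lambda$ of $\theta$ between the two sides of (4.1). Put $x=G(t)$ and $\psi(x)=\lambda x-G'(t)$. Then $\psi'=\lambda-\theta$, so $\psi$ has two nondegenerate local minima $z$ and $a$. A small change in $\lambda$ makes their values unequal. Reversing the $x$-axis if necessary, assume that $z<a$ and $\psi(z)<\psi(a)$.

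The slope of the secant from $x$ to $a$ is positive and increasing at $x=z$, and tends to 0 as $x\to a$. Let $b\in(z,a)$ be its last maximum point on $[z,a]$. The tangent at $b$ lies strictly below the graph on $(b,a)$ and crosses it at $a$. By analyticity, $\psi''>0$ just to the right of $b$. Moving $b$ slightly to the right, and $a$ to the new crossing, we may assume $\psi''(b)>0$. Subtract the tangent from $\psi$ and translate $b$ to 0. Then

$$\psi(0)=\psi'(0)=\psi(a)=0,\qquad\psi>0\text{ on }(0,a),\qquad\psi'(a)<0,\qquad\psi''(0)>0,\quad\psi''(a)>0.$$

Put $\tau_0=|\psi'(a)|/(a\psi''(0))$. For small $s>0$ and $\tau\in[\tau_0/2,2\tau_0]$, take

$$x_0=0,\qquad x_1=\tau s,\qquad x_2=a+s,\qquad x_3=a+2s,$$

and continue with period 4. The four secants have slopes

$$\tfrac12\psi''(0)\tau s+O(s^2),\qquad\psi'(a)s/a+O(s^2),\qquad\psi'(a)+O(s),\qquad2\psi'(a)s/a+O(s^2).$$

The first three decrease, so the secants bound a strictly convex quadrilateral. Between their ends, the graph is below the first and third secants, by convexity. It is above the second and fourth: near the ends this follows by comparing slopes, and elsewhere from $\psi>0$ on $(0,a)$. All intersections at the ends are transversal.

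Let $\chi_i$ be a positive multiple of the secant minus $\psi$ when $i\not\equiv0\pmod4$, and of $\psi$ minus the secant otherwise. Each $\chi_i$ is positive at the two other vertices. The slopes of $\chi_i$ and $\chi_{i+1}$ at $x_i$ have the same sign, so we can scale successively to make them equal. Then $\chi_{i+4}=\beta\chi_i$, where

$$\beta=\prod_{i=1}^4\Big|\frac{\chi_i'(x_i)}{\chi_i'(x_{i-1})}\Big|\longrightarrow\frac2{1+\tau/\tau_0}\qquad(s\to0).$$

The limit runs from $4/3$ to $2/3$. Fix a small $s$, and move $t_0,t_2,t_3$ to nearby rationals. By bisection in $t_1$, arrange that $1+1/L\le\beta\le1+2/L$.

Take $\ell_i=\chi_i$. All coefficients are bounded independently of $L$, and the slopes at different visits to a vertex differ by at least $1/(CL)$. Thus (C1)–(C3) hold. The only intervals of odd index are $I_1$ and $I_3$. They are disjoint, short, and near points where $\theta'<0$. Hence (3.5) and $J$ are positive for both, and (C4) holds. ∎

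THEOREM 3. *If $\mathbf p$ is regular and satisfies* (4.1), *then minimizing the risk is strongly NP-hard. More precisely, there is a constant $C$ such that approximating the minimum within a factor $1+m^{-C}$ is NP-hard, even when all $m\pi_j$ and $c_j$ are within $1/m$ of 1 and have a common denominator at most $m^C$.*

PROOF. With the chains of Lemma 5, the reduction of Lemma 3 takes time polynomial in both $n$ and $k$. ∎

EXAMPLE 1. If $N$ is constant, or binomial conditioned to be positive, or at most 2, then $G'$ is log-concave. If $N$ is a Poisson mixture conditioned to be positive, such as a geometric variable, then $G'$ is log-convex. Theorem 1 applies to all regular priors of these kinds.

EXAMPLE 2. If $p_1=p_3=\frac12$, then $\theta(t)=6t/(1+3t^2)$, which has a maximum at $1/\sqrt3$. Theorem 2 applies, although there are never more than three objects.

EXAMPLE 3. If $p_2=p_6=\frac12$, then $\theta(t)=(1+15t^4)/(t+3t^5)$. At $t=0.2,\ 0.5,\ 0.9,\ 1$ its values are approximately $5.10,\ 3.26,\ 4.06,\ 4$. Thus (4.1) holds and Theorem 3 applies.

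Two questions are not settled here: whether balance can be dropped from Theorem 1 for every monotone $\theta$, and whether P $\ne$ NP suffices in Theorem 2 when (4.1) fails.
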